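# Sharp Limits on Symmetry in One-Bit Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantizers with two codewords, under squared error, for sources on $\mathbf R^n$ with ellipsoidal level sets. Magnani, Ghosh and Gray showed that the optimal quantizer is symmetric when the density $f$ is log-concave. We find how far this hypothesis can be weakened among densities for which $f^{-1/(n+\nu)}$ is convex, $\nu>2$. There is an explicit critical exponent $\nu_n$, with $\nu_1=\infty$, $\nu_2=\pi^2/(\pi^2-8)$ and $\nu_3=4$. For $\nu\ge\nu_n$, every nondegenerate fixed point of the Lloyd algorithm is symmetric. For each $2<\nu<\nu_n$, we give a source with no symmetric optimal quantizer. For $\nu\ge\nu_n$ we also find the best possible lower bound, relative to the largest variance, on the Lagrange multiplier up to which the fixed-rate optimum remains optimal among variable-rate quantizers with two codewords. For log-concave ellipsoidal sources this bound is zero on the line, exceeds $0.175$ in every higher dimension, and tends to the Gaussian value $(2-4/\pi)\ln2$.

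## 1 Introduction

A one-bit quantizer $Q$ consists of two codewords and a partition of $\mathbf R^n$ into two codecells, one of which may be empty. For a source $X$, its distortion is $D(Q)=E\|X-Q(X)\|^2$, and $H(Q)$ is the entropy of the partition in bits. The fixed-rate problem is to minimize $D$, and the variable-rate problem is to minimize $D+\lambda H$. We call $Q$ *symmetric* if its codewords sum to zero. Our sources are *ellipsoidal*: the density has the form $f(x)=G(\|x\|_\Sigma)$, where $\|x\|_\Sigma^2=x^T\Sigma x$ and $\Sigma$ is positive definite.

Two similar sources can behave differently. On $\mathbf R^3$, take
$$f(x)\propto(1+\|x\|)^{-6}.\tag{1}$$
The best symmetric quantizer has distortion $5.4375$, while codewords at $-11/27$ and $38/27$ on an axis give less than $5.427$. If the exponent $6$ is replaced by $7$, every optimal quantizer is symmetric. We will see that $7$ is the exact boundary, both for this family and for a whole convexity class.

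Magnani, Ghosh and Gray [MGG05] proved that a log-concave ellipsoidal source has a symmetric optimal quantizer on its major axis. Their proof uses the scalar uniqueness theorem for log-concave densities [Tru82, Kie83]. They also showed that, under nondegeneracy conditions, the fixed-rate optimum solves the variable-rate problem for all $\lambda$ below some threshold $\lambda^*$, for which they gave no explicit value.

The location of the codewords on the major axis also appears in the literature on principal points [Flu90, TLF95]. Flury [Flu90] gave a second-derivative test for *local* optimality of the symmetric quantizer. Abaya and Wise [AW82] gave a symmetric scalar source with an asymmetric optimum. Bodmann and George [BG17] found a dimension-dependent loss of symmetry for a source supported on two touching spheres. The more recent general symmetry theorems of Bhadane and Wagner [BW22] and Nistor and Popescu [NP26] assume that the one-dimensional projections are log-concave, which excludes polynomial tails.

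We use Borell's scale of convexity conditions [Bor75]. For $2<\nu<\infty$, let $\mathcal E(n,\nu)$ be the set of ellipsoidal densities for which $f^{-1/(n+\nu)}$ is convex, with value $+\infty$ where $f=0$. Let $\mathcal E(n,\infty)$ be the set of log-concave ellipsoidal densities. These classes grow as $\nu$ decreases. The convex function in the definition grows at least linearly, so all these sources have finite variance. The extremal sources will be the *cone densities*
$$f(x)\propto(1+\|x\|_\Sigma)^{-(n+\nu)}\quad(\nu<\infty),\qquad f(x)\propto e^{-\|x\|_\Sigma}\quad(\nu=\infty).$$

Define
$$m_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)},\qquad \rho_n=nm_n^2,\qquad \nu_n=\frac1{1-\rho_n},$$
and
$$\Lambda(n,\nu)=2\ln2\cdot\frac n{n+1}\cdot\frac{1-2/\nu}{1-1/\nu}\left(\frac1{\nu_n}-\frac1\nu\right).\tag{2}$$

We prove that optimal quantizers are symmetric throughout $\mathcal E(n,\nu)$ if and only if $\nu\ge\nu_n$. In that range we prove
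$$\min_{f\in\mathcal E(n,\nu)}\frac{\lambda^*(f)}{\sigma^2(f)}=\Lambda(n,\nu),$$
where $\sigma^2$ is the variance along the major axis. Some rounded values follow.

| $n$ | 1 | 2 | 3 | 4 | $n\to\infty$ |
|---|---|---|---|---|---|
| $\nu_n$ | $\infty$ | 5.28 | 4 | 3.58 | 2.75 |
| $\Lambda(n,\infty)$ | 0 | 0.175 | 0.260 | 0.310 | 0.504 |

Section 2 treats the fixed-rate problem and Section 3 the variable-rate problem. In both we compare the source with a cone density, and the cone density with a Student density. The comparisons use the classical method of counting sign changes [KN63, Kar68].

## 2 Fixed-rate quantizers: the critical exponent

We first reduce the problem to a function of one variable. Rescale $\Sigma$, changing $G$ accordingly, so that its smallest eigenvalue is $1$. A unit eigenvector for this eigenvalue is a *major axis*. Write
$$X=\Sigma^{-1/2}RU,$$
where $U$ is uniform on the unit sphere, and $R$ is independent of $U$ with density proportional to $r^{n-1}G(r)$. Fix a major axis $e$ and set
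$$Z=e^TX,\qquad V=|Z|,\qquad \mu=EV,\qquad\sigma^2=EV^2.$$
Then $V$ has the law of $R|U_1|$. For a unit vector $a$, the projection $a^TX$ has the law of $\|\Sigma^{-1/2}a\|Z$. This factor is at most $1$, with equality only for major axes.

We have $E|U_1|=m_n$ and $EU_1^2=1/n$, so $\rho_n\le1$. For a standard Gaussian, $\sqrt{2/\pi}=m_nER<m_n\sqrt n$, so $\rho_n>2/\pi$.

The *sign quantizer along $a$* has cells $\{a^Tx>0\}$ and $\{a^Tx\le0\}$, with their centroids as codewords. Let $Q_0$ be the sign quantizer along $e$.

For any nonnegative variable $V$ with finite positive mean and quantile function $q$, put
$$A_V(t)=E(V-t)_+,\qquad L_V(u)=\int_u^1q(v)\,dv,\qquad \gamma_V(u)=\frac{L_V(u)^2}{(EV)^2(1-u^2)}$$
for $t\ge0$ and $0\le u<1$. Set $\gamma_V(1)=0$. Scaling $V$ does not change $\gamma_V$. We will use the identity
$$L_V(u)=\min_{t\ge0}\,[A_V(t)+t(1-u)],\tag{3}$$
in which the minimum is attained at $t=q(u)$.

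The first lemma is a form of the standard reduction; compare [BW22, NP26].

**Lemma 1.** *Let $f\in\mathcal E(n,\nu)$ and $0\le u\le1$. The least distortion of a quantizer with cell probabilities $(1\pm u)/2$ is $E\|X\|^2-\mu^2\gamma_V(u)$. For $u=0$ it is attained, up to null sets, exactly by the sign quantizers along major axes.*

*Proof.* The case $u=1$ is immediate. Otherwise let $B$ be a cell of probability $(1-u)/2$, and let $M=E[X1_B]$. The centroids are the unique best codewords, and they give
$$D=E\|X\|^2-\frac{4\|M\|^2}{1-u^2}.$$
Choose a unit vector $a$ with $a^TM=\|M\|$. Among events of a given probability, $E[a^TX\,1_B]$ is maximized only by an upper level set of $a^TX$. Hence
$$\|M\|\le\tfrac12\|\Sigma^{-1/2}a\|L_V(u)\le\tfrac12L_V(u).$$
Equality holds exactly when $B=\{a^Tx>q(u)\}$ for a major axis $a$. ■

Suppose $V$ has a density $p$ that is continuous and positive at $0$. Then $L_V(u)=\mu-u^2/(2p(0))+o(u^2)$, so
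$$\gamma_V(u)=1-\theta_Vu^2+o(u^2),\qquad \theta_V=\frac1{\mu\,p(0)}-1.\tag{4}$$
The sign of $\theta_V$ is Flury's local test.

We next compute these quantities for cone densities. Put $\varepsilon=1/\nu$. Let $R_c$ and $V_c$ correspond to $G(r)\propto(1+\varepsilon r)^{-(n+\nu)}$, or to $G(r)\propto e^{-r}$ if $\varepsilon=0$. For every cone density, $V$ is distributed as a multiple of $V_c$. Beta and gamma integrals give
$$ER_c=\frac n{1-\varepsilon},\qquad ER_c^2=\frac{n(n+1)}{(1-\varepsilon)(1-2\varepsilon)},\qquad ER_c^{-1}=\frac1{n-1}\quad(n\ge2\text{ for the last}).$$

For $n\ge2$, the density of $|U_1|$ is $(n-1)m_n(1-w^2)^{(n-3)/2}$, and so
$$p(0)=(n-1)m_n\,ER^{-1}.\tag{5}$$
Here $p$ is continuous at $0$ by monotone convergence in the marginal integral, since $G$ is nonincreasing. Thus $V_c$ has density $m_n$ at $0$, which is also true for $n=1$. Writing $\theta=\theta_{V_c}$, we obtain
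$$\theta=\frac{1-\varepsilon}{\rho_n}-1=\frac1{\rho_n}\left(\frac1{\nu_n}-\frac1\nu\right),\qquad
\frac{(EV_c)^2}{EV_c^2}=\rho_n\,\frac n{n+1}\,\frac{1-2\varepsilon}{1-\varepsilon}.\tag{6}$$

So $\nu_n$ is the exponent at which the cone density changes sign in the local test. The remaining work is to show that this one local test controls all quantizers for all sources in the class.

Let $h(w)=(1-w^2)^{(n-1)/2}$ for $0\le w<1$, and $h(w)=0$ for $w\ge1$.

**Lemma 2.** *Let $\delta$ be continuous on $(0,\infty)$ and integrable at infinity. Suppose that $\delta\ge0$ on $(0,s_0)$ and $\delta\le0$ on $(s_0,\infty)$, where $0\le s_0\le\infty$. Suppose also that*
$$J(t)=\int_t^\infty\delta(s)h(t/s)\,ds$$
*is differentiable for $t>0$.*

*(a) If $J(t)=0$, then $J'(t)\le0$.*

*(b) If $0<s_0<\infty$ and both inequalities on $\delta$ are strict, then $J<0$ on $[s_0,\infty)$, and $J(t)/h(t/s_0)$ has negative derivative on $(0,s_0)$.*

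*Proof.* For $0<t<s_0<\infty$, put $K(t,s)=h(t/s)/h(t/s_0)$. It vanishes for $s\le t$, and for $s>t$,
$$\partial_t\ln K(t,s)=(n-1)t\left(\frac1{s_0^2-t^2}-\frac1{s^2-t^2}\right).$$
Hence $\delta(s)K(t,s)$ is nonincreasing in $t$ for every $s$. Its integral $J(t)/h(t/s_0)$ is therefore nonincreasing, which proves (a) when $t<s_0<\infty$. In the other cases $\delta$ has one sign on $(t,\infty)$. Then $J(t)=0$ forces $\delta$, and hence $J$, to vanish there, so $J'(t)=0$.

The first claim in (b) is clear. For $n\ge2$, the difference quotients in $t$ of $\delta(s)K(t,s)$ are nonpositive, and their limit is negative for $s>s_0$. Fatou's lemma gives the second claim. For $n=1$ the derivative is $-\delta(t)<0$. ■

We now compare an arbitrary source with the cone.

**Lemma 3.** *Let $f\in\mathcal E(n,\nu)$.*

*(a) We have $\gamma_V\le\gamma_{V_c}$ and $\mu^2/\sigma^2\ge(EV_c)^2/EV_c^2$. The second inequality is strict unless $f$ is a cone density.*

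*(b) If $b,t>0$ and $A_V(t)=A_{bV_c}(t)$, then $P(V\le t)\le P(bV_c\le t)$.*

*Proof.* Fix $b>0$. The densities of $R$ and $bR_c$ have the forms $r^{n-1}\varphi(r)^{-(n+\nu)}$ and $r^{n-1}\psi(r)^{-(n+\nu)}$, with $\varphi$ convex and $\psi$ affine. For $\nu=\infty$, use $e^{-\varphi}$ and $e^{-\psi}$ in place of the powers. The first density is at least the second exactly on $\{\varphi\le\psi\}$, which is an interval.

It follows that
$$\delta(r)=P(R>r)-P(bR_c>r)$$
is nondecreasing, then nonincreasing, then nondecreasing, where some of these stages may be absent. Since $\delta(0)=\delta(\infty)=0$, it has the sign pattern of Lemma 2 for some $s_0$.

The derivative in $r$ of $E(r|U_1|-t)_+$ is $E[|U_1|;\,|U_1|>t/r]=m_nh(t/r)$ for almost every $r$. Therefore
$$A_V(t)-A_{bV_c}(t)=m_n\int_0^\infty\delta(r)h(t/r)\,dr.\tag{7}$$
The derivative of the left side is $P(V\le t)-P(bV_c\le t)$, so Lemma 2(a) gives (b).

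For (a), choose $b$ so that $ER=bER_c$, that is, $\int\delta=0$. If $\delta\equiv0$, then $f$ is a cone density. Otherwise $0<s_0<\infty$. Since $h(t/r)$ is nondecreasing in $r$, the integral in (7) equals
$$\int_0^\infty\delta(r)\,[h(t/r)-h(t/s_0)]\,dr\le0.$$
By (3), $\gamma_V\le\gamma_{V_c}$. In the same way,
$$ER^2-b^2ER_c^2=2\int_0^\infty\delta(r)(r-s_0)\,dr<0,$$
which gives the strict inequality. ■

Our second comparison is with Student variables. For $0<\alpha\le1$, let $T_\alpha$ have density
$$p_\alpha(t)=c_\alpha(1+\alpha t^2)^{-1-1/(2\alpha)},\qquad t>0.$$
Up to scale, this is the absolute value of a Student variable with $\eta=1+1/\alpha$ degrees of freedom. Let $T_0$ be the absolute value of a standard Gaussian, with density $p_0$ and $c_0=\sqrt{2/\pi}$. For $0\le\alpha\le1$,
$$\int_t^\infty xp_\alpha(x)\,dx=(1+\alpha t^2)p_\alpha(t),\qquad ET_\alpha=c_\alpha,\qquad \theta_\alpha:=\theta_{T_\alpha}=c_\alpha^{-2}-1.\tag{8}$$
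For $\alpha=1$ we have $c_1=1$, $\theta_1=0$, and
$$P(bT_1\le t)=\frac t{\sqrt{b^2+t^2}},\qquad t+A_{bT_1}(t)=\sqrt{b^2+t^2},\qquad\gamma_{T_1}=1\text{ on }[0,1).\tag{9}$$
This degeneracy at two degrees of freedom is known in another form: the quantiles and expectiles of that law coincide [Koe93].

**Lemma 4.** *Let $Y$ be a positive multiple of $V_c$, and let $W$ be a positive multiple of $T_\alpha$, where $0<\alpha\le1$.*

*(a) If $EW=EY$ and $\theta_\alpha\le\theta$, then $A_Y<A_W$ on $(0,\infty)$, and $\gamma_{V_c}<\gamma_{T_\alpha}$ on $(0,1)$.*

*(b) If $EW\le EY$, $t>0$ and $A_Y(t)=A_W(t)$, then $P(Y\le t)<P(W\le t)$.*

*Proof.* By scaling, assume $Y=V_c$. The variable $W$ is the absolute first coordinate of a vector in $\mathbf R^n$ with density proportional to $(1+\beta\|x\|^2)^{-(n+\eta)/2}$, for some $\beta>0$.

A spherical density with smooth decreasing profile $G$ satisfies
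$$G(\|x\|)=\int_0^\infty(-G'(s))\,1_{\{\|x\|<s\}}\,ds.$$
It is therefore the density of $SB$, where $B$ is uniform on the unit ball and $S$ is independent of $B$, with density proportional to $-s^nG'(s)$. Thus, in law, $Y=S_1|B_1|$ and $W=S_2|B_1|$, where $S_1$ and $S_2$ have densities
$$w_1(s)\propto s^n(1+\varepsilon s)^{-(n+\nu+1)},\qquad w_2(s)\propto s^{n+1}(1+\beta s^2)^{-N/2},\qquad N=n+\eta+2.$$
For $\varepsilon=0$, read $w_1(s)\propto s^ne^{-s}$.

Put $\kappa=1+(n+1)\varepsilon$. Then
$$\left(\ln\frac{w_1}{w_2}\right)'=-\frac1s-\frac\kappa{1+\varepsilon s}+\frac{N\beta s}{1+\beta s^2}.$$
Multiplying by $s(1+\varepsilon s)(1+\beta s^2)$ gives
$$-1-(\varepsilon+\kappa)s+(N-1)\beta s^2+\big((N-1)\varepsilon-\kappa\big)\beta s^3.$$
By Descartes' rule this has at most two positive roots. So $w_1-w_2$ has at most three positive zeros. It is positive near $0$, because of the powers $s^n$ and $s^{n+1}$.

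Let $d=A_{S_1}-A_{S_2}$. In both parts of the lemma,
$$d''=w_1-w_2,\qquad d(0)\ge0,\qquad d'(0)=d'(\infty)=d(\infty)=0.$$
By Rolle's theorem, $d'$ has at most two zeros in $(0,\infty)$. Both $d'$ and $d$ are positive just to the right of $0$.

Suppose $d$ has a positive zero, and let $s_0$ be the first. Then $d'$ vanishes somewhere in $(0,s_0)$ and somewhere in $(s_0,\infty)$. A second zero of $d$, or $d'(s_0)=0$, would give $d'$ a third zero. Hence either $d>0$ on $(0,\infty)$, or $d$ has the strict sign pattern of Lemma 2(b).

The density of $|B_1|$ is $Ch$ for a constant $C>0$, so
$$A_Y(t)-A_W(t)=C\int_0^1w\,d(t/w)h(w)\,dw=Ct^2J(t),\qquad J(t)=\int_t^\infty\frac{d(s)}{s^3}h(t/s)\,ds.\tag{10}$$
In particular, $J$ is differentiable.

In (a), the left side of (10) and its derivative vanish at $0$. Its second derivative there is the density of $Y$ at $0$ minus that of $W$. This is nonpositive, because the means agree and $\theta_\alpha\le\theta$. Thus $J(0+)\le0$. This excludes $d>0$, which would make $J$ positive and nonincreasing. Lemma 2(b) now gives $J<0$ on $(0,\infty)$. Taking $t$ to be the $u$-quantile of $W$ in (3) gives $L_Y(u)<L_W(u)$ for $0<u<1$.

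In (b), $J(t)=0$ again excludes $d>0$. Lemma 2(b) gives $J'(t)<0$, and differentiating (10) finishes the proof. ■

Call a quantizer *stationary* if its codewords are distinct, its cells are their nearest-neighbor cells and have positive probability, and each codeword is the centroid of its cell. These are the nondegenerate fixed points of the Lloyd algorithm.

**Theorem 1.** *Let $n\ge1$ and $2<\nu\le\infty$.*

*(a) If $\nu\ge\nu_n$ and $f\in\mathcal E(n,\nu)$, the optimal one-bit quantizers are exactly the sign quantizers along major axes. Moreover, every stationary quantizer is a sign quantizer along an eigenvector of $\Sigma$.*

*(b) If $\nu<\nu_n$, no optimal one-bit quantizer for a cone density with parameter $\nu$ is symmetric.*

*Proof.* (a) By (6), $\theta\ge0=\theta_1$. Lemmas 3(a) and 4(a) give
$$\gamma_V(u)\le\gamma_{V_c}(u)<\gamma_{T_1}(u)=1,\qquad0<u<1.$$
Since $\gamma_V(0)=1$ and $\gamma_V(1)=0$, Lemma 1 identifies the optimal quantizers.

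For the second claim we first show that
$$\big(t+A_V(t)\big)P(V\le t)<t\qquad\text{whenever }t>0\text{ and }P(V>t)>0.\tag{11}$$
As $A_V(t)>0$, by continuity there are $b_1,b_2>0$ with
$$A_V(t)=A_{b_1V_c}(t)=A_{b_2T_1}(t).$$
Lemma 4(a) and (9) give $\sqrt{b_2^2+t^2}<\sqrt{(b_1EV_c)^2+t^2}$. Hence $E[b_2T_1]=b_2<E[b_1V_c]$. Lemmas 3(b) and 4(b) now yield
$$P(V\le t)\le P(b_1V_c\le t)<P(b_2T_1\le t)=\frac t{t+A_V(t)},$$
which is (11). By scaling, (11) also holds for every positive multiple of $V$.

Let $C_1,C_2$ be the codewords of a stationary quantizer. Put $a=(C_1-C_2)/\|C_1-C_2\|$ and $Y=a^TX$. Write $a^TC_1=t+d$ and $a^TC_2=t-d$, labeling the codewords so that $t\ge0$. The cells are $\{Y>t\}$ and $\{Y\le t\}$, and the centroid conditions imply
$$E(Y-t)_+=d\,P(Y>t),\qquad E(t-Y)_+=d\,P(Y\le t).$$
Add and subtract these equations, using the symmetry of $Y$:
$$d=E|Y-t|=t+A_{|Y|}(t),\qquad t=d\,P(|Y|\le t).$$
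Since $|Y|$ is distributed as a multiple of $V$, (11) forces $t=0$. The quantizer is therefore the sign quantizer along $a$, and $C_2=-C_1$. Finally,
$$C_1=\Sigma^{-1/2}E\big[RU\mid(\Sigma^{-1/2}a)^TU>0\big]$$
is a positive multiple of $\Sigma^{-1}a$. It is also parallel to $a$, so $a$ is an eigenvector.

(b) Now $\theta<0$, so (4) gives $\gamma_{V_c}(u)>1$ for small $u>0$. By Lemma 1, some quantizer has smaller distortion than $Q_0$. For symmetric codewords, a nearest-neighbor partition is given by a hyperplane through the origin. It has $u=0$, so its distortion is at least $D(Q_0)$. ■

**Remarks.**

- In (a), the optimum is unique when the smallest eigenvalue of $\Sigma$ is simple. In (b) it is never unique, since its reflection through the origin is also optimal.

- The source (1) has $n=\nu=3$, $E\|X\|^2=6$, and $A_V(t)=\frac54(1+t)^{-2}-\frac12(1+t)^{-3}$. Codewords $(t\pm d)e$ with $d=t+A_V(t)$ give distortion $6+t^2-d^2$. The values in the introduction come from $t=0$ and $t=1/2$.

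- The improvement over log-concavity needs the ellipsoidal level sets. For any finite $\nu>2$, take $f(x)\propto(1+|x_1|)^{-(n+\nu)}$ on $\{|x_i|\le\tau,\ i\ge2\}$ and zero elsewhere. Then $f$ is even and $f^{-1/(n+\nu)}$ is convex. By Theorem 1(b) in dimension one, symmetric quantizers of the first coordinate are suboptimal by a fixed positive amount. The other coordinates have total variance at most $(n-1)\tau^2$. For small $\tau$, no optimal quantizer is symmetric.

## 3 Variable-rate quantizers: the sharp threshold

When $Q_0$ is optimal at fixed rate, let $\lambda^*(f)$ be the largest $\lambda\ge0$ for which $Q_0$ minimizes $D+\lambda H$ among one-bit quantizers. Since $H\le1=H(Q_0)$, the fixed-rate and variable-rate problems have the same solutions for $0\le\lambda<\lambda^*$.

If the cell probabilities are $(1\pm u)/2$, then $1-H=k(u)/(2\ln2)$, where
$$k(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u)=\sum_{j\ge1}\frac{u^{2j}}{j(2j-1)}.$$
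Lemma 1 gives the following formula, and (4) gives the upper bound on letting $u\to0$:
$$\lambda^*(f)=2\ln2\cdot\mu^2\inf_{0<u\le1}\frac{1-\gamma_V(u)}{k(u)}\ \le\ 2\ln2\cdot\mu^2\theta_V.\tag{12}$$
The next lemma shows that for Student and Gaussian variables the infimum equals this limit.

**Lemma 5.** *For $0\le\alpha\le1$ and $0\le u\le1$, we have $\gamma_{T_\alpha}(u)\le1-\theta_\alpha k(u)$.*

*Proof.* Write $L=L_{T_\alpha}$, and let $t=t(u)$ be the quantile function of $T_\alpha$. Then $L'=-t$ and $t'=1/p_\alpha(t)$. By (8), $L=(1+\alpha t^2)p_\alpha(t)$, so
$$(L^2)''=2(1-\alpha)t^2-2.$$
Set
$$F(u)=c_\alpha^2(1-u^2)\big(1-\theta_\alpha k(u)\big)-L(u)^2,$$
with $L(1)=0$. This function is continuous on $[0,1]$, and $F(0)=F'(0)=F(1)=0$. Using $(1-u^2)k''=2$ and $c_\alpha^2(1+\theta_\alpha)=1$, we find
$$F''=c_\alpha^2\theta_\alpha\,g-2(1-\alpha)t^2,\qquad g(u)=4uk'(u)+2k(u)=\sum_{j\ge1}\frac{8j+2}{j(2j-1)}u^{2j}.\tag{13}$$

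We claim that $t^2/g$ is nondecreasing on $(0,1)$. Let $z(u)$ be the quantile function of $T_0$, and let $y(u)=-\ln(1-u^2)$. Then
$$\frac{t^2}g=\left(\frac tz\right)^2\cdot\frac{z^2}y\cdot\frac yg,$$
and we show that each factor is nondecreasing.

*First factor.* This is the classical comparison of Student and Gaussian quantiles. We may assume $\alpha>0$. For $b>0$, the logarithm of the ratio of the densities of $T_\alpha$ and $bT_0$ at $x$ is
$$\text{const}-\left(1+\frac1{2\alpha}\right)\ln(1+\alpha x^2)+\frac{x^2}{2b^2}.$$
This is convex in $x^2$, so the set on which it is nonpositive is an interval. As in Lemma 3, $P(T_\alpha\le x)-P(bT_0\le x)$ cannot be negative at one point and positive at a later one. If $u_1<u_2$ and $t(u_1)/z(u_1)>b>t(u_2)/z(u_2)$, exactly this would happen at the points $bz(u_1)<bz(u_2)$.

*Second factor.* The number $1-u^2$ is the probability that a standard planar Gaussian lies outside $[-z,z]^2$. Passing to polar coordinates, as in [Pol49],
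$$1-u^2=\frac4\pi\int_0^{\pi/4}\exp\left(-\frac{z^2}{2\cos^2\phi}\right)d\phi.$$
By Hölder's inequality this is log-convex in $z^2$. Thus $y$ is a concave function of $z^2$ that vanishes at $0$, and $y/z^2$ is nonincreasing.

*Third factor.* The ratio of the coefficients of $u^{2j}$ in $y$ and $g$ is $r_j=(2j-1)/(8j+2)$, which increases with $j$. If $g_j$ denotes the coefficient in $g$, then
$$u(y'g-yg')=\sum_{i<j}2(j-i)(r_j-r_i)g_ig_j\,u^{2i+2j}\ge0.$$

This proves the claim. By (13), $F''/g$ is nonincreasing. Hence there is $u_0\in[0,1]$ such that $F$ is convex on $[0,u_0]$ and concave on $[u_0,1]$. On the first interval, $F\ge0$ because $F(0)=F'(0)=0$. On the second, $F\ge0$ because both endpoint values are nonnegative. Dividing by $c_\alpha^2(1-u^2)$ proves the lemma for $u<1$. Letting $u\to1$ gives $1-\theta_\alpha k(1)\ge0$, which is the case $u=1$. ■

To reach a general source without losing anything in the constant, we choose the Student variable whose expansion (4) matches that of the cone.

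**Theorem 2.** *Let $\nu_n\le\nu\le\infty$ and $f\in\mathcal E(n,\nu)$. Every one-bit quantizer $Q$ satisfies*
$$D(Q)-D(Q_0)\ \ge\ \Lambda(n,\nu)\,\sigma^2\,\big(1-H(Q)\big).$$
*Equivalently, $\lambda^*(f)\ge\Lambda(n,\nu)\sigma^2$. The cone densities with parameter $\nu$ have $\lambda^*(f)=\Lambda(n,\nu)\sigma^2$. If $\nu>\nu_n$, no other density in the class attains this bound.*

*Proof.* By (6) and $\rho_n>2/\pi$, we have $0\le\theta<\pi/2-1$. The constant $c_\alpha$ is continuous on $[0,1]$ by dominated convergence, since $p_\alpha(t)/c_\alpha\le(1+t^2/2)^{-1}$. Also $\theta_0=\pi/2-1$ and $\theta_1=0$. So there is $\alpha\in(0,1]$ with $\theta_\alpha=\theta$.

Lemmas 3(a), 4(a) and 5 give
$$\gamma_V(u)\le\gamma_{V_c}(u)\le\gamma_{T_\alpha}(u)\le1-\theta k(u),\qquad0\le u\le1.$$
By (12), Lemma 3(a) and (6),
$$\lambda^*(f)\ \ge\ 2\ln2\cdot\theta\mu^2\ \ge\ 2\ln2\cdot\theta\,\frac{(EV_c)^2}{EV_c^2}\,\sigma^2\ =\ \Lambda(n,\nu)\sigma^2.\tag{14}$$

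For a cone density, $\theta_V=\theta$, so the upper bound in (12) makes the first inequality an equality. The second is then an equality as well. If $\nu>\nu_n$, then $\theta>0$, and Lemma 3(a) makes the second inequality strict for every other density. ■

For the log-concave sources of [MGG05], this determines the normalized threshold to within $O(1/n)$.

**Corollary 1.** *For $n\ge2$, every log-concave ellipsoidal source satisfies*
$$\frac n{n+1}(1-\rho_n)\ \le\ \frac{\lambda^*(f)}{2\ln2\cdot\sigma^2}\ \le\ \frac n{n-1}-\rho_n.$$
*The lower bound is attained exactly by the densities proportional to $e^{-\|x\|_\Sigma}$. In particular, $\lambda^*(f)>0.175\,\sigma^2$, and uniformly over these sources*
$$\lambda^*(f)/\sigma^2=(2-4/\pi)\ln2+O(1/n).$$

*Proof.* The lower bound and its equality case are Theorem 2 with $\nu=\infty$.

For the upper bound, (5) and Jensen's inequality give $p(0)\ge(n-1)m_n/ER$. Since $\mu=m_nER$ and $(ER)^2\le n\sigma^2$,
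$$\mu^2\theta_V=\frac\mu{p(0)}-\mu^2\le(ER)^2\left(\frac1{n-1}-m_n^2\right)\le\sigma^2\left(\frac n{n-1}-\rho_n\right).$$
Now apply (12).

Next, $\rho_{n+2}/\rho_n=n(n+2)/(n+1)^2<1$ and $\rho_3=3/4<\rho_2=8/\pi^2$. Thus $\Lambda(n,\infty)\ge\Lambda(2,\infty)>0.175$. Finally, Stirling's formula gives $\rho_n=2/\pi+O(1/n)$. ■

**Remarks.**

- Lemma 5 and (12) give the exact threshold $\lambda^*=2\ln2\cdot\theta_\alpha\mu^2$ for Gaussian sources and for multivariate Student sources of finite variance. For a Gaussian it equals $(2-4/\pi)\ln2\cdot\sigma^2$ in every dimension.

- The positive lower bound in Corollary 1 fails on the line. The Laplace density is the cone density for $n=1$ and $\nu=\infty$, so its threshold is zero. It has a unique stationary quantizer, with equiprobable cells, and this quantizer is suboptimal for every $\lambda>0$. The Hessian condition in Theorem 4 of [MGG05] is printed as semidefiniteness and used in the proof as definiteness. This example shows that semidefiniteness is not enough.

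- Throughout, as in [MGG05], the competing quantizers have two codewords. We make no claim about entropy-constrained quantizers with larger codebooks.
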